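\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ev}[1]{\langle #1\rangle}

\title{Barren plateaus in quantum tensor networks\\ from a single Bloch vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Cervero Mart\'in, Plekhanov and Lubasch that gradient variances in quantum tensor networks decay exponentially with the distance between the observable and the canonical centre.
For matrix product state (qMPS) and tree (qTTN) circuits it is enough to follow the mean squared Bloch coordinates of one qubit.
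One update rule yields the exact variances, and the ordering of the sites in a tree becomes an entrywise inequality between two $2\times2$ matrices.
The same averaging on two qubits proves, at every site, the lower bound stated for the multiscale entanglement renormalization ansatz (qMERA), and it proves the three conjectures on $k$-local observables.
We also correct some constants in the qMPS formulas and the location of the worst qMERA site.
\end{abstract}

\section{Introduction}

Present-day quantum computers are small and noisy, and variational algorithms are among the main proposals for putting them to use.
Such an algorithm tunes a parameterized circuit by following the gradient of a cost function.
It can stall from the outset on a barren plateau~\cite{McClean}, where the gradient at a random point is exponentially small in the number $N$ of qubits.

Cervero Mart\'in, Plekhanov and Lubasch~\cite{CPL} determined when this happens for circuits modelled on matrix product states (qMPS), tree tensor networks (qTTN) and the multiscale entanglement renormalization ansatz (qMERA).
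Their main result, Theorems 3--6 of~\cite{CPL}, is that the gradient variance decays exponentially with the distance from the observable to the first gate, called the canonical centre.
Following Zhao and Gao~\cite{ZhaoGao}, they rewrite the circuit in the ZX-calculus, integrate four copies of the diagram, and contract the resulting tensor network case by case.

In this article we derive the result from the Bloch coordinates of a qubit.
We differentiate the input state and send the derivative forwards through the circuit, pausing just after each $R_Z$ rotation.
In a qMPS or qTTN we then need to remember only three numbers, whose update is Lemma~\ref{lem:one}.
The only integral we use is the mean of $(a\cos\theta+b\sin\theta)^2$.

The averaging principle is not new.
That mean squared Pauli coefficients evolve as a Markov chain goes back to Oliveira, Dahlsten and Plenio~\cite{ODP}, and the merging of the letters $X$ and $Y$ appears in~\cite{BWV}.
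Direct integration over the angles is used in~\cite{ZHLT} to bound gradient norms of discriminative tree circuits.
The closest alternative to the ZX method is the reduction of variances to averages over Clifford circuits~\cite{Heyraud,LWZ}.
On that route one first proves the reduction and then still has to count the contributing circuits. Lemma~\ref{lem:one} replaces both steps.
The bounds of~\cite{UB,BM,ZLZ} assume Haar-random or $2$-design blocks, which the gates studied here are not.
Small transfer matrices also emerge at the end of the contractions in~\cite{CPL}, but in a basis where comparing them takes a case analysis over preceding gates.

Some details of the statements in~\cite{CPL} are incorrect as printed, and we prove corrected versions.
They concern the constant terms and boundary prefactors for qMPS and the claim that site $N$ has the smallest qMERA variance (Remarks~\ref{rem:mps} and~\ref{rem:mera}).
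Every decay rate in those theorems is retained.

Section~\ref{sec:background} fixes the setting and states the update rule, Sec.~\ref{sec:results} states the theorems and Sec.~\ref{sec:discussion} discusses them.
The appendices contain complete proofs.

\section{Background}
\label{sec:background}

We describe the circuits in Sec.~\ref{sec:vqe}, the quantity of interest in Sec.~\ref{sec:bp} and our tool in Sec.~\ref{sec:bloch}.

\subsection{Variational quantum eigensolver}
\label{sec:vqe}

The variational quantum eigensolver minimizes $\ev{H}=\Tr(H\rho)$ over the output states $\rho$ of a circuit.
Let $R_P(\theta)=e^{-\mathrm{i}\theta P/2}$ and $W=R_Z(\phi)R_X(\theta)$.
In the circuits of~\cite{CPL} every wire begins and ends with a $W$, and one $W$ separates any two consecutive CNOTs on it.
We can therefore group the operations as follows.

\begin{assumption}\label{ass}
Every qubit starts in a state $W|0\rangle$, which we call \emph{fresh}, and takes part in at least one gate.
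A \emph{gate} $(c,t)$ is a CNOT with control $c$ and target $t$, followed by a $W$ on each of the two qubits.
All angles are independent and uniform on $[-\pi,\pi]$.
\end{assumption}

\subsection{Barren plateaus}
\label{sec:bp}

Let $\partial_{j,1}$ be the derivative with respect to the first angle on qubit $j$.
By periodicity $\E[\partial_{j,1}\ev{H}]=0$, so that
\begin{equation}\label{eq:var}
 \Var[\partial_{j,1}\ev{H}]=\E\big[\Tr(H\,\partial_{j,1}\rho)^2\big].
\end{equation}
The parameter suffers from a barren plateau if this number is exponentially small in $N$.
By linearity, $\partial_{j,1}\rho$ is the output of the same gates when the fresh state of qubit $j$ is replaced by its derivative.

\subsection{Bloch vectors for barren plateau analysis}
\label{sec:bloch}

For a random Hermitian operator $\sigma$ and a Pauli string $P$ we call $\Tr(P\sigma)$ a \emph{coordinate} and $m(P)=\E[\Tr(P\sigma)^2]$ a \emph{moment}.
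For a Pauli observable, Eq.~\eqref{eq:var} is thus a moment of $\partial_{j,1}\rho$.
A one-qubit operator has \emph{profile} $(e,x,z)$ if $m(I)=e$, $m(X)=m(Y)=x$ and $m(Z)=z$.
In the order $I,X,Y,Z$ we have
\begin{equation}\label{eq:fresh}
\begin{array}{lll}
 & \text{coordinates} & \text{profile}\\[2pt]
 \text{fresh state} & (1,\ \sin\theta\sin\phi,\ -\sin\theta\cos\phi,\ \cos\theta) & (1,\frac14,\frac12)\\[3pt]
 \text{its $\theta$-derivative} & (0,\ \cos\theta\sin\phi,\ -\cos\theta\cos\phi,\ -\sin\theta) & (0,\frac14,\frac12).
\end{array}
\end{equation}

\begin{lemma}\label{lem:one}
Let a gate act on the tensor product of independent operators with profiles $(e,x,z)$ on the control and $(f,\frac14,\frac12)$ on the target.
The reduced operators of the two outputs have profiles
\begin{equation}\label{eq:one}
 \text{control: }\Big(ef,\ \frac{3x}{16}+\frac{fz}{4},\ \frac{x}{8}+\frac{fz}{2}\Big),
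 \qquad
 \text{target: }\Big(ef,\ \frac{e}{8}+\frac{3z}{16},\ \frac{3z}{8}\Big).
\end{equation}
\end{lemma}
\begin{proof}
See App.~\ref{app:bloch}.
\end{proof}

\section{Results}
\label{sec:results}

Sections~\ref{sec:mps}--\ref{sec:mera} treat qMPS, qTTN and qMERA in turn, and Sec.~\ref{sec:local} treats $k$-local observables.
Inequalities between vectors or matrices are entrywise.

\subsection{Quantum matrix product states}
\label{sec:mps}

The qMPS on $N\ge2$ qubits applies the gates $(1,2),(2,3),\dots,(N-1,N)$ in this order.
Put $q_i=(3/8)^{i-1}$.

\begin{theorem}[cf.\ Theorem 3 of~\cite{CPL}]\label{th:mps}
For the qMPS and $i<N$,
\begin{align}
 \Var[\partial_{j,1}\ev{X_N}]&=\begin{cases}
  \frac14q_N & \text{if } j<N,\\
  \frac14q_N+\frac18 & \text{if } j=N,
 \end{cases}\\
 \Var[\partial_{j,1}\ev{X_i}]&=\begin{cases}
  \frac{11}{64}q_i & \text{if } j<i \text{ or } j=i=1,\\
  \frac{11}{64}q_i+\frac{3}{128} & \text{if } j=i>1,\\
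  \frac{3}{64}q_i+\frac{3}{128} & \text{if } j=i+1>2,\\
  \frac{3}{64} & \text{if } j=i+1=2,\\
  0 & \text{if } j>i+1.
 \end{cases}
\end{align}
\end{theorem}

\begin{theorem}[cf.\ Theorem 4 of~\cite{CPL}]\label{th:mps2}
For the qMPS,
\begin{equation}
 \Var[\partial_{1,1}\ev{X_iX_{i+1}}]=\begin{cases}
  \frac{183}{4096}q_i & \text{if } i<N-1,\\
  \frac{37}{256}q_i & \text{if } i=N-1.
 \end{cases}
\end{equation}
\end{theorem}
\begin{proof}
See App.~\ref{app:mps} for both theorems.
\end{proof}

\begin{remark}\label{rem:mps}
In~\cite{CPL} the constants $\frac18$ and $\frac3{128}$ are printed as $\frac14$ and $\frac3{64}$, and the latter is added also for $(i,j)=(1,2)$.
The discrepancy can be settled directly for $N=2$, where
\[
 \ev{X_2}=\cos\phi_3\sin\theta_2\sin\phi_2
 +\sin\phi_3\cos\theta_1\,(\cos\theta_3\sin\theta_2\cos\phi_2+\sin\theta_3\cos\theta_2).
\]
Here the indices $1,2$ label the fresh states and $3$ labels the last $W$ on qubit $2$.
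The $\theta_2$-derivative has mean square $\frac18+\frac1{32}+\frac1{16}=\frac7{32}$, as in Theorem~\ref{th:mps}, whereas the printed value is $\frac{11}{32}$.
Theorem~\ref{th:mps2} agrees with~\cite{CPL} for $1<i<N-1$. The printed value is twice ours at $i=1$ and half of ours at $i=N-1$.
\end{remark}

\subsection{Quantum tree tensor networks}
\label{sec:ttn}

The qTTN on $N=2^n$ qubits applies the gate $(1,N/2+1)$ and then, if $n>1$, a qTTN to each half of the register.
Define
\begin{equation}
 A_0=\frac1{16}\begin{pmatrix}3&4\\2&8\end{pmatrix},\qquad
 A_1=\frac1{16}\begin{pmatrix}0&3\\0&6\end{pmatrix},\qquad
 v=\begin{pmatrix}1/4\\1/2\end{pmatrix}.
\end{equation}

\begin{theorem}[cf.\ Theorem 5 of~\cite{CPL}]\label{th:ttn}
Let $b_1\dots b_n$ be the binary expansion of $i-1$. For the qTTN,
\begin{equation}\label{eq:ttn}
 \Var[\partial_{1,1}\ev{X_i}]=(1,0)\,A_{b_n}\cdots A_{b_1}v .
\end{equation}
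In particular:
\begin{enumerate}
 \item $\Var[\partial_{1,1}\ev{X_1}]\ge\Var[\partial_{1,1}\ev{X_i}]\ge\Var[\partial_{1,1}\ev{X_N}]$ for every $i$,
 \item $\Var[\partial_{1,1}\ev{X_N}]=\frac14\big(\frac38\big)^n$,
 \item $\Var[\partial_{1,1}\ev{X_1}]\in\Theta\big((\lambda_2/4)^n\big)$ with $\lambda_2=(11+\sqrt{57})/8\approx2.3187$.
\end{enumerate}
\end{theorem}
\begin{proof}
See App.~\ref{app:ttn}.
\end{proof}

\subsection{Quantum multiscale entanglement renormalization ansatz}
\label{sec:mera}

At level $l$ the periodic qMERA has $2^l$ qubits on a ring.
They are grouped into adjacent \emph{pairs} $(c,t)$, with $c$ on the left.
Level $1$ is one gate on two fresh qubits.
To reach the next level we surround each pair by two fresh qubits, in the order $c',c,t,t'$, and apply two layers:
\begin{enumerate}
 \item the coarse-graining gates $(c',c)$ and $(t,t')$;
 \item a disentangling gate on each \emph{old pair} $(c,t)$ and on each \emph{new pair} $(t'_L,c'_R)$, where $R$ is the pair to the right of $L$.
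\end{enumerate}
The pair at level $1$ is its own neighbour.
The circuit ends at level $n$ with $N=2^n$ qubits.
As in the qTTN, qubit $1$ is the control of the first gate, and qubit $N$ is reached from its target by always passing to the fresh partner.\footnote{
Ref.~\cite{CPL} specifies the circuit by diagrams.
We have fixed the directions of the CNOTs by the variances listed in its Claim~1, and App.~\ref{app:mera} reproduces all six values with $N\le8$.
The redrawn circuit in its App.~D directs some CNOTs differently.
For that variant we prove only the polynomial bound of Theorem~\ref{th:local}, which holds for any directions.}

\begin{theorem}[cf.\ Theorem 6 of~\cite{CPL}]\label{th:mera}
For the qMERA and every site $i$,
\begin{equation}
 \frac14\Big(\frac38\Big)^{2n}\le\Var[\partial_{1,1}\ev{X_i}]\le\frac12\Big(\frac34\Big)^n .
\end{equation}
\end{theorem}
\begin{proof}
See App.~\ref{app:mera}.
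\end{proof}

\begin{remark}\label{rem:mera}
Theorem 6 of~\cite{CPL} asserts this lower bound for $i=N$, together with the claim that site $N$ has the smallest variance.
Both are argued there by analogy with the tree.
The second claim fails: for $N=8$ that site has variance $0.004109$, as reported in~\cite{CPL}, but the other member of its pair has variance $0.003668$.
Theorem~\ref{th:mera} covers the worst site wherever it lies.
\end{remark}

\subsection{Observables on several qubits}
\label{sec:local}

To find the \emph{causal cone} of a Pauli string, start from its support and go backwards through the circuit.
Whenever a gate touches the current set of qubits, include that gate and both of its qubits.

\begin{theorem}\label{th:local}
Under Assumption~\ref{ass}, if the causal cone of a Pauli string $P$ contains qubit $j$ and has $g$ gates, then $\Var[\partial_{j,1}\ev{P}]\ge(3/256)^g$.
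For $P$ supported on $i_1<\dots<i_k$ this applies to $j=1$, with $g\le i_k$ for the qMPS, $g\le kn$ for the qTTN and $g\le5kn$ for the qMERA.
\end{theorem}
\begin{proof}
See App.~\ref{app:local}.
\end{proof}

This proves Conjectures 1--3 of~\cite{CPL}.

\section{Discussion}
\label{sec:discussion}

The decay with distance can be read off Eq.~\eqref{eq:one}: each passage from a control to a target multiplies the $Z$ moment by $3/8$.
A path through the qMPS makes up to $N-1$ such passages.
A path through the qTTN meets only $\log_2N$ gates, and staying on the control is never worse.
The constant terms for the qMPS come from the summand $e/8$, which disappears once the traceless derivative has entered the control.

For the qMERA, the absence of barren plateaus already follows from the few lines of App.~\ref{app:local}.
Only the particular rate $(3/8)^2$ takes more work, namely an induction resting on a small table of numbers.
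We have not determined the best possible rate.

\appendix

\section{Bloch vectors}
\label{app:bloch}

A rotation turns the two coordinates $a,b$ orthogonal to its axis through an independent uniform angle $\theta$, and
\[
 \E_\theta\big[(a\cos\theta\pm b\sin\theta)^2\big]=\tfrac12(a^2+b^2).
\]
So $R_X$ replaces $m(Y)$ and $m(Z)$ by their mean, and $R_Z$ does the same to $m(X)$ and $m(Y)$.
Hence $W$ fixes $m(I)$ and gives
\begin{equation}\label{eq:W}
 m'(X)=m'(Y)=\frac{2m(X)+m(Y)+m(Z)}4,\qquad m'(Z)=\frac{m(Y)+m(Z)}2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
We write the control first.
Conjugation by the CNOT maps $XI,YI,ZI$ to $XX,YX,ZI$, and it maps $IX,IY,IZ$ to $IX,ZY,ZZ$.
Moments of independent tensor factors multiply.
After the CNOT the moments of $I,X,Y,Z$ are therefore $(ef,\frac x4,\frac x4,fz)$ on the control and $(ef,\frac e4,\frac z4,\frac z2)$ on the target.
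Now apply Eq.~\eqref{eq:W}.
\end{proof}

Theorems~\ref{th:mps} and~\ref{th:ttn} need nothing else.
For the other theorems we keep both outputs of a gate.
Equation~\eqref{eq:W} holds equally with any fixed Pauli letters on the remaining qubits.
In particular, between gates no moment changes when a $Y$ is replaced by an $X$, so the letters $I,X,Z$ suffice.

\begin{lemma}\label{lem:two}
With fixed letters on all other qubits, a gate preserves $m(II)$ and multiplies the vector of moments of $(XI,ZI,IX,IZ,XX,XZ,ZX,ZZ)$ by
\begin{equation}\label{eq:G}
 G=\frac1{16}\begin{pmatrix}
 0&4&0&0&12&0&0&0\\
 0&8&0&0&8&0&0&0\\
 0&0&8&0&0&0&4&4\\
 0&0&0&0&0&0&8&8\\
 6&0&1&1&3&3&2&0\\
 0&0&2&2&6&6&0&0\\
 4&0&2&2&2&2&4&0\\
 0&0&4&4&4&4&0&0
 \end{pmatrix}.
\end{equation}
\end{lemma}
\begin{proof}
Up to signs, conjugation by the CNOT maps $PQ$ to the entry in row $P$ and column $Q$ of
\[
\begin{array}{c|cccc}
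 &I&X&Y&Z\\\hline
 I&II&IX&ZY&ZZ\\
 X&XX&XI&YZ&YY\\
 Y&YX&YI&XZ&XY\\
 Z&ZI&ZX&IY&IZ
\end{array}
\]
Replace $Y$ by $X$ in the entries and apply Eq.~\eqref{eq:W} to the rows and to the columns.
\end{proof}

\section{Quantum matrix product states}
\label{app:mps}

We write $[S]$ for $1$ if $S$ is true and $0$ otherwise.
Throughout, gates outside the causal cone drop out under the partial trace.

\begin{proof}[Proof of Theorem~\ref{th:mps}]
Put the derivative on qubit $j$.
Let $(e_i,x_i,z_i)$ be the profile of qubit $i$ after the first $i-1$ gates have acted on the first $i$ qubits.
Equation~\eqref{eq:fresh} and the target rule of Lemma~\ref{lem:one} give, by induction,
\begin{equation}\label{eq:chain}
 e_i=[i<j],\qquad x_i=\tfrac14q_i+\tfrac18[1<i\le j],\qquad z_i=\tfrac12q_i .
\end{equation}
The variance for $X_N$ is $x_N$.
For $i<N$ and $j\le i+1$ the control rule for the gate $(i,i+1)$ gives the variance $\frac3{16}x_i+\frac14[j\ne i+1]z_i$, which is the stated value in each case.
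For $j>i+1$ the traceless derivative lies outside the causal cone, so the variance is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mps2}]
By Eq.~\eqref{eq:chain} the inputs of the gate $(i,i+1)$ have profiles $q_i(0,\frac14,\frac12)$ and $(1,\frac14,\frac12)$.
Its output has the moment vector $q_iw$, where
\begin{equation}\label{eq:w}
 w=\tfrac1{16}\,G\,(4,8,0,0,1,2,2,4)^{\mathsf T}=\tfrac1{256}(44,72,24,48,37,18,30,12)^{\mathsf T}.
\end{equation}
For $i=N-1$ we read off $w_{XX}=\frac{37}{256}$.
Otherwise qubit $i+1$ controls one more gate with a fresh target, and the first row of $G$ gives $\frac3{16}w_{XX}+\frac14w_{XZ}=\frac{183}{4096}$.
\end{proof}

\section{Quantum tree tensor networks}
\label{app:ttn}

\begin{proof}[Proof of Theorem~\ref{th:ttn}]
The path from the input of qubit $1$ to the output of qubit $i$ meets $n$ gates.
It enters each as the control, opposite a fresh target.
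It leaves the $l$-th gate as the control if $b_l=0$ and as the target if $b_l=1$.
Along the path $e=0$ and $f=1$, so Lemma~\ref{lem:one} multiplies $(x,z)^{\mathsf T}$ by $A_{b_l}$.
This proves Eq.~\eqref{eq:ttn}.

Part 1 follows from $0\le A_1\le A_0$, and part 2 from $A_1v=\frac38v$.
The positive matrix $A_0$ has a positive eigenvector for its largest eigenvalue $(11+\sqrt{57})/32$.
Bounding $v$ between two positive multiples of that eigenvector gives part 3.
\end{proof}

\section{Quantum multiscale entanglement renormalization ansatz}
\label{app:mera}

All moments here are those of $\partial_{1,1}\rho$, so the identity string has moment zero.
The moment vector at level $1$ is $w$ from Eq.~\eqref{eq:w}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:mera}]
The rows of $G$ sum to $1$, so disentangling gates do not increase the largest moment.
Each row gives weight at most $\frac12$ to $\{XI,ZI\}$ and at most $\frac12$ to $\{IX,IZ\}$.
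A letter $X$ or $Z$ on a fresh input contributes a factor at most $\frac12$.
A coarse-graining gate with output letters other than $II$ therefore has total weight at most $\frac34$, and each level multiplies the largest moment by at most $\frac34$.
At level $1$ the largest moment is $\frac{72}{256}<\frac38$.
\end{proof}

For the lower bound we follow the pairs.
Consider a gate with one fresh input.
By the first four rows of $G$, the moments of $(I,X,Z)$ on the control and target outputs arise from those on the other input through $C$ and $T$ if the target is fresh, and through $C'$ and $T'$ if the control is fresh:
\begin{align*}
 C&=\frac1{16}\begin{pmatrix}16&0&0\\0&3&4\\0&2&8\end{pmatrix},&
 T&=\frac1{16}\begin{pmatrix}16&0&0\\2&0&3\\0&0&6\end{pmatrix},\\
 C'&=\frac1{16}\begin{pmatrix}16&0&0\\2&3&0\\4&2&0\end{pmatrix},&
 T'&=\frac1{16}\begin{pmatrix}16&0&0\\0&10&2\\0&4&4\end{pmatrix}.
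\end{align*}
We multiply all moments at level $l$ by $20\,(64/9)^l$.
The goal is then that every pair has $XI$ and $IX$ entries at least $5$.

A pair with rescaled vector $p$ becomes an old pair with vector $Kp$, where
\begin{equation}\label{eq:K}
 K=\frac{64}9\,G\,(T'\otimes C)=\frac1{288}\begin{pmatrix}
 128&128&0&0&180&240&36&48\\
 256&256&0&0&120&160&24&32\\
 0&0&192&256&40&96&40&96\\
 0&0&0&0&80&192&80&192\\
 480&96&40&96&87&196&27&52\\
 0&0&80&192&150&360&30&72\\
 320&64&80&192&74&152&34&56\\
 0&0&160&384&100&240&20&48
 \end{pmatrix}.
\end{equation}
Here the index $II$ is omitted and the others are ordered as in Lemma~\ref{lem:two}.
The vector of the new pair between $L$ and $R$ is $\frac{64}9G\,(T\otimes C')$ applied to the moments of $(t_L,c_R)$.
Only three of these enter: the $IZ$ entry $\zeta$ of $L$, the $XI$ entry $\alpha$ of $R$, and the moment $\eta$ of $Z_{t_L}X_{c_R}$.
The result is
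\begin{equation}\label{eq:new}
 \zeta a+\alpha b+\eta d,\qquad\text{where}\qquad
 \begin{aligned}
 288\,a&=(228,408,72,144,183,54,138,36)^{\mathsf T},\\
 288\,b&=(36,24,192,0,55,110,90,180)^{\mathsf T},\\
 288\,d&=(54,36,60,120,\tfrac{81}2,45,51,30)^{\mathsf T}.
 \end{aligned}
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:mera}]
We discard the nonnegative term $\eta d$.
The rescaled vector at level $1$ is $s=\frac59(44,72,24,48,37,18,30,12)^{\mathsf T}$, which settles $n=1$.
Put
\[
 p_1=8a+5b,\qquad p_2=4a+16b,\qquad p_3=40b .
\]
Each of these has $XI$ and $IX$ entries at least $5$, and $p_1$ has $IZ$ entry $4$.
Define $u$ by the first row of the following table. The other rows are rounded down.
\[
\begin{array}{c|cccccccc}
 &XI&ZI&IX&IZ&XX&XZ&ZX&ZZ\\\hline
 u&16&18&11&8&22&13&19&14\\
 Ku&44&49&29&29&56&41&47&38\\
 Ks&53&73&43&21&80&48&71&60\\
 Ka&1.61&2.38&0.87&0.51&2.38&1.04&1.94&1.23\\
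 Kb&0.67&0.57&0.85&0.81&0.78&0.95&0.75&0.88
\end{array}
\]
It shows that $Ku$, $Ks$, $Kp_1$, $Kp_2$ and $Kp_3$ are all at least $u$.

At every level $l\ge2$ old and new pairs alternate. We claim that
\begin{enumerate}
 \item[(i)] every old pair is at least $u$;
 \item[(ii)] every new pair is at least $p_1$, or else it is at least $p_2$ or $p_3$ and its right neighbour has $XI$ entry at least $40$.
\end{enumerate}
This holds at level $2$, since $Ks\ge u$, $s_{IZ}\ge8$ and $s_{XI}\ge5$.
Suppose it holds at level $l$.
Then (i) holds at level $l+1$ by the table, because $K\ge0$.
For (ii), consider the pair created between $L$ and $R$.
If $L$ is old and $R$ is new, then $\zeta\ge8$ and $\alpha\ge5$, so it is at least $p_1$.
If $L$ is new and $R$ is old, then either $\zeta\ge4$ and $\alpha\ge16$, or $\alpha\ge40$, so it is at least $p_2$ or $p_3$.
Its right neighbour is then at least $Ku$, whose $XI$ entry exceeds $40$.

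By (i) and (ii), all $XI$ and $IX$ entries are at least $5$.
\end{proof}

\paragraph{The values in Remark~\ref{rem:mera}.}
We now undo the rescaling.
For $N=2$, Eq.~\eqref{eq:w} gives the variances $0.1719$ and $0.09375$.
For $N=4$, Eqs.~\eqref{eq:K} and~\eqref{eq:new} give
\[
 \text{old pair: } m(XI)=\frac{3435.5}{2^{16}},\quad m(IZ)=\frac{1390}{2^{16}};\qquad
 \text{new pair: } m(XI)=\frac{1687.5}{2^{16}},\quad m(IX)=\frac{1623}{2^{16}} .
\]
The first and last of these are $0.05242$ and $0.02477$, and they belong to qubits $1$ and $2$ in our numbering.
For $N=8$, one more application of Eq.~\eqref{eq:K} gives $0.02304$ for qubit $1$.
Qubit $8$ is the target of the pair created to the right of the old pair of level $2$.
For this pair $\zeta=1390/2^{16}$ and $\alpha=1687.5/2^{16}$, while Lemma~\ref{lem:two}, applied to the four gates of level $2$, gives
\[
 \eta=2^{-15}\Big(\frac34\cdot\frac7{32}\cdot4909+\frac14\cdot\frac14\cdot4098\Big)=\frac{135873}{2^{22}} .
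\]
By Eq.~\eqref{eq:new}, its target and its control have the variances
\[
 \frac{72\zeta+192\alpha+60\eta}{2048}\approx0.004109
 \qquad\text{and}\qquad
 \frac{228\zeta+36\alpha+54\eta}{2048}\approx0.003668 .
\]
This recovers the six values with $N\le8$ in Claim 1 of~\cite{CPL} and exhibits a site below the smallest of them.
The strict inequality needs only $\alpha>\zeta$ and $\eta\ge0$.

\section{Observables on several qubits}
\label{app:local}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Every row of $G$ has an entry at least $\frac3{16}$ in column $XX$ or $ZX$.
Expand $m(P)$ backwards through the circuit with Lemma~\ref{lem:two}, keeping one such term at each gate of the causal cone.
The discarded terms are nonnegative.
We arrive at a string whose support is exactly the set of qubits in the cone.
This set contains $j$ and has at most $2g$ elements, so by Eq.~\eqref{eq:fresh} the input moment of the string is at least $4^{-2g}$.
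Hence $m(P)\ge(3/256)^g$.

In all three circuits every cone contains the first gate, and so qubit $1$.
In the qMPS it lies within the first $i_k$ gates.
In the qTTN each site contributes $n$ gates.
In the qMERA, three consecutive qubits meet at most two disentangling gates.
These meet at most three coarse-graining gates, whose non-fresh inputs are again consecutive.
So each site contributes at most five gates per level.
\end{proof}

\end{document}
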